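\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\bN{\mathbb{N}}
\def\bR{\mathbb{R}}
\def\bS{\mathbb{S}}
\def\bZ{\mathbb{Z}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}
\def\cS{\mathcal{S}}
\def\cZ{\mathcal{Z}}
\def\NN{\mathcal{NN}}
\def\Bc{{\boldsymbol{c}}}
\def\Bn{{\boldsymbol{n}}}
\def\Br{{\boldsymbol{r}}}
\def\Bx{{\boldsymbol{x}}}
\def\Bz{{\boldsymbol{z}}}
\def\Bone{{\boldsymbol{1}}}
\DeclareMathOperator{\dist}{dist}

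\begin{document}

\title{How much discontinuity is needed for optimal approximation with deep ReLU neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep ReLU networks with $W$ parameters approximate functions of smoothness $\mu$ in $d$ variables at the rate $W^{-2\mu/d}$, but no continuous choice of the parameters does better than $W^{-\mu/d}$. We determine the transition between these rates. If the parameters are chosen by one of $K$ continuous rules, the optimal error of networks with width $N$ and depth $L$ has the exact order $(KN^2L)^{-\mu/d}$ for all $1\le K\le L\log_2N$. This holds in $L^q$ for all Sobolev and Besov balls that satisfy the strict embedding condition. Thus each comparison made by an algorithm doubles the effective number of parameters, and $\log_2(L\log_2N)+\cO(1)$ comparisons are necessary and sufficient for the rate $(N^2L^2\log_2N)^{-\mu/d}$. Our rules are Lipschitz with polynomial constants. They come from a continuous form of bit extraction, in which the coefficients of a function in a shift-invariant space are stored in blocks that move with the function.
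\end{abstract}

\section{Introduction}

Deep neural networks have become a standard way of representing signals and images, and much is known about their approximation power. For functions of smoothness $\mu$ in $d$ variables, ReLU networks with $W$ parameters reach the error $W^{-2\mu/d}$. This is the square of the error of splines or wavelets with $W$ coefficients. This super-convergence was proved for $\mu\le1$ in \cite{yar18} and extended in \cite{yarzhe,lu,ylw,siegel}. For networks with width $N$ and depth $L$, which have $W\asymp N^2L$ parameters, the best known rates are $(N^2L^2)^{-\mu/d}$ for general Sobolev and Besov balls \cite{yang} and $(N^2L^2\log N)^{-\mu/d}$ for H\"older balls \cite{shen,nagler}.

Such rates can only be attained by a discontinuous choice of the parameters. If they depend continuously on the target function, then the worst-case error is at least of order $W^{-\mu/d}$, by a theorem of DeVore, Howard and Micchelli \cite{dhm}. This conflict is a central theme of the theory \cite{yar17b,yar18,dhp,cdpw}. Yang, Li and Wang \cite[Section 4.2]{ylw}, who derived super-convergence from approximation in shift-invariant spaces, describe it by comparing two widths. The width of \cite{dhm} limits continuous selection, and the pseudo-dimension width of \cite{mairat} limits arbitrary selection. Neither says how much discontinuity is needed to pass from one rate to the other.

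The purpose of this paper is to answer that question. Following Smale's topological complexity of algorithms \cite{smale}, we count the pieces on which the selection is continuous. Let $\cE_K$ be the smallest worst-case $L^q$ error over a Sobolev or Besov ball that can be achieved with $K$ pieces. Our main result, Theorem \ref{thm:main}, is
\begin{equation}\label{eq:intro}
\cE_K\asymp (KN^2L)^{-\mu/d},\qquad 1\le K\le L\log_2N .
\end{equation}
There is no logarithmic loss and no relation between $N$ and $L$. The nonlinear range, where $q$ exceeds the integrability index of the ball, is included. The lower bound holds for every continuous activation function. Hence, in the range \eqref{eq:intro}, no other activation does better than ReLU. At the endpoint $K=\lfloor L\log_2N\rfloor$, the upper bound improves the rate of \cite{yang} and extends that of \cite{nagler} to all these balls, even if continuity is ignored.

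The main point of \eqref{eq:intro} is that $K$ and $W$ multiply. The shifted grids of Kolmogorov \cite{kolmogorov} and Ostrand \cite{ostrand} cover $\bR^n$ by $n+1$ sets, on each of which a rounding map is locally constant. Krieg, Novak and Ullrich \cite{knu} used such a covering to recover a vector from about $\log_2n$ adaptive continuous measurements. For networks, however, this idea handles only $K-1$ coefficients with $K$ pieces, so it gains nothing until $K$ exceeds $W$. We need each piece to handle $KW$ coefficients, of which about $W$, at unknown positions, are passing through a rounding threshold at the same time. Theorem \ref{thm:interp} does this within the size of the usual bit extraction network \cite{bmm,bhlm}.

Section \ref{sec:prelim} fixes the notation and shows that several ways of counting discontinuities agree. Section \ref{sec:shift} presents the results on shift-invariant spaces. Section \ref{sec:besov} applies them to Sobolev and Besov spaces and proves optimality, and section \ref{sec:discussion} discusses their scope. The network constructions are given in sections \ref{sec:proof-interp}--\ref{sec:proof-lip}.

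\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $\Omega=[0,1]^d$, $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, and $\log$ for $\log_2$. The number of nonzero entries of a vector $\Bc$ is $\|\Bc\|_{\ell^0}$. Let $\sigma(u)=\max\{0,u\}$. For $M\ge0$, the truncation of $u$ to $[-M,M]$ is
\[
[u]_M:=\sigma(u+M)-\sigma(u-M)-M .
\]
Scalar functions act on vectors entry by entry. The constants $c,C>0$, and those implied by $\cO$ and $\asymp$, may depend on $d$, on the indices of the function spaces and on the support of the generator.

\subsection{Neural networks}

As in \cite{ylw}, $\NN(N,L)$ consists of the functions $T_L\circ\sigma\circ T_{L-1}\circ\dots\circ\sigma\circ T_1$, where the $T_i$ are affine and each hidden layer has $N$ neurons. We collect all weights and biases in a vector $\theta\in\bR^W$ and denote the function by $\phi_\theta$. For $L\ge3$ we have $W\asymp N^2L$. The map $\theta\mapsto\phi_\theta$ is continuous into $C(\Omega)$.

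A \emph{rule} on a metric space $X$ is a continuous map $\theta:X\to\bR^W$.

We use the usual operations on networks. A value is carried through a layer by $u=\sigma(u)-\sigma(-u)$, so networks can be padded to a larger size. They can also be composed. A sum of networks with widths $N_i$ and depths $L_i$ can be computed in parallel, with width $\cO(\sum_iN_i)$ and depth $\cO(\max_iL_i)$. It can also be computed in sequence, with width $\cO(\max_iN_i)$ and depth $\cO(\sum_iL_i)$. In each case the new parameters are polynomials in the old ones, so these operations turn rules into rules.

\subsection{Shift-invariant spaces}

Let $\varphi:\bR^d\to[-1,1]$ be continuous and supported in $[0,\kappa]^d$, where $\kappa\in\bN$. For $j\ge0$, let $\Lambda_j=\{1-\kappa,\dots,2^j-1\}^d$ and $n_j=|\Lambda_j|$, so that $2^{jd}\le n_j\le\kappa^d2^{jd}$. On $\Omega$, the dilated shift-invariant space generated by $\varphi$ consists of the functions
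\[
g_{j,\Bc}(\Bx):=\sum_{\Bn\in\Lambda_j}c_\Bn\varphi(2^j\Bx-\Bn).
\]
We put $\cS_j(\varphi,1)=\{g_{j,\Bc}:\Bc\in[-1,1]^{\Lambda_j}\}$. At most $\kappa^d$ terms are nonzero at any point, and therefore
\begin{equation}\label{eq:synthesis}
\|g_{j,\Bc}\|_q\le\kappa^d2^{-jd/q}\|\Bc\|_{\ell^q},\qquad 1\le q\le\infty.
\end{equation}
Our main example is the tensor product B-spline $\cN_\kappa^d$ of order $\kappa\ge3$. It can be approximated on $\bR^d$ with uniform error $\cO(N^{-L})$ by a network with width $\cO(N)$ and depth $\cO(L)$. See \cite[Lemma 4.2]{ylw}, or Lemma \ref{lem:standard} below.

\subsection{Sobolev spaces and Besov spaces}

For $\mu>0$ and $1\le p,r\le\infty$, let $W^{\mu,p}(\Omega)$ and $B^\mu_{p,r}(\Omega)$ be the usual Sobolev and Besov spaces. Each of them contains $B^\mu_{\infty,1}(\Omega)$ and is contained in $B^\mu_{p,\infty}(\Omega)$, with continuous embeddings. We need the classical spline decomposition \cite{devpop}.

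\begin{lemma}\label{lem:decomp}
Let $\varphi=\cN_\kappa^d$ with $\kappa>\mu+2$. There are linear maps $\Bc^j:L^1(\Omega)\to\bR^{\Lambda_j}$ with $\|\Bc^j(f)\|_{\ell^\infty}\le C2^{jd}\|f\|_1$ such that, for $f\in B^\mu_{p,\infty}(\Omega)$,
\[
f=\sum_{j\ge0}g_{j,\Bc^j(f)}\ \text{ in }L^p(\Omega),\qquad
\|\Bc^j(f)\|_{\ell^p}\le C2^{-j(\mu-d/p)}\|f\|_{B^\mu_{p,\infty}} .
\]
\end{lemma}

To obtain this linear form, extend $f$ to $\bR^d$ by reflections of high order and take differences of consecutive quasi-projections. The difference at level $j$ is a spline of that level, with $L^p$ norm $\cO(2^{-\mu j}\|f\|_{B^\mu_{p,\infty}})$ by \cite[Lemma 4.1]{ylw}. The $L^p$ stability of B-splines then bounds its coefficients.

\subsection{Approximation}

Let $\cB$ be a normed space and $\cF\subseteq\cB$. A \emph{family with $W$ parameters} is a continuous map $\theta\mapsto\phi_\theta$ from $\bR^W$ to $\cB$. We denote such a family by $\cH$.

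\begin{definition}[Error with $K$ rules]
For $K\in\bN$, let
\[
\cE_K(\cF,\cH;\cB):=\inf_{\theta_1,\dots,\theta_K}\ \sup_{f\in\cF}\ \min_{1\le k\le K}\|f-\phi_{\theta_k(f)}\|_\cB ,
\]
where the infimum runs over rules $\theta_k:\cF\to\bR^W$.
\end{definition}

Thus $\cE_1$ is the error of continuous selection, and every $\cE_K$ is at least the unrestricted error $\cE(\cF,\cH;\cB)=\sup_f\inf_\theta\|f-\phi_\theta\|_\cB$.

There are two other natural ways to count discontinuities. A map $\theta:\cF\to\bR^W$ has \emph{$K$ pieces} if $\cF$ is the union of $K$ arbitrary sets such that the restriction of $\theta$ to each of them is continuous. An \emph{algorithm with $t$ comparisons} is a binary tree of height at most $t$. Each inner node tests whether a continuous functional of $f$ is positive. Each leaf returns parameters that are continuous on the set of inputs that reach it.

\begin{proposition}\label{prop:equiv}
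The infimum of $\sup_{f\in\cF}\|f-\phi_{\theta(f)}\|_\cB$ over maps with $K$ pieces is $\cE_K$. Its infimum over algorithms with $t$ comparisons is $\cE_{2^t}$.
\end{proposition}

\begin{proof}
Given $K$ rules, using the first one with the least error defines a map with $K$ pieces. The errors are continuous in $f$. If $K=2^t$, a best rule is therefore found by $t$ comparisons, each between the least errors in two halves of the remaining list. An algorithm with $t$ comparisons has $2^t$ pieces. It remains to turn a map $\theta$ with $K$ pieces and errors less than $\epsilon$ into $K$ rules.

Let $X$ be one piece. For $f\in X$, choose an open ball $V_f$ around $\theta(f)$ and a number $\delta_f>0$ with the following properties. Whenever $\|g-f\|_\cB<2\delta_f$, we have $\|g-\phi_\vartheta\|_\cB<\epsilon$ for all $\vartheta\in V_f$, and also $\theta(g)\in V_f$ if $g\in X$. The balls in $\cF$ with centers $f\in X$ and radii $\delta_f$ cover an open set $O\supseteq X$. Take a locally finite partition of unity $(\pi_f)$ subordinate to them, and put $\tilde\theta(g)=\sum_f\pi_f(g)\theta(f)$ on $O$.

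Fix $g\in O$. Among the centers with $\pi_f(g)>0$, let $f$ have the largest radius. The others lie within $2\delta_f$ of $f$. Hence $\tilde\theta(g)\in V_f$, and its error is less than $\epsilon$. Finally, shrink the $K$ open sets $O$ to a closed cover of $\cF$, and extend each $\tilde\theta$ from its closed set by Tietze's theorem.
\end{proof}

\section{Approximation in shift-invariant spaces}\label{sec:shift}

As in \cite{ylw}, the essential task is to store the coefficients of $g_{j,\Bc}$ in a network. We allow sparse coefficient vectors, since they are needed for Besov spaces.

\begin{theorem}[Data fitting with continuous rules]\label{thm:interp}
Let $m\le n$, $b$, $L$ and $N\ge2$ be positive integers such that
\begin{equation}\label{eq:size}
L\log N\ge b+\log n,\qquad N^2L^2\log N\ge m\bigl(b+\log(n/m)\bigr).
\end{equation}
There are rules $\theta_1,\theta_2,\dots$ on $[-1,1]^n$, for univariate networks with width $\cO(N)$ and depth $\cO(L)$, with the following property. For each $\Bc$ with $\|\Bc\|_{\ell^0}\le m$, the statement
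\begin{equation}\label{eq:fit}
|\phi_{\theta_k(\Bc)}(i)-c_i|\le2^{-b}1_{\{c_i\ne0\}}\quad\text{for all }i=1,\dots,n
\end{equation}
fails for fewer than $m/(N^2L)$ indices $k$.
\end{theorem}

For $m=n$, this connects the two capacities in \cite[Lemmas 6.5 and 6.7]{ylw}, namely $N^2L$ real values and $N^2L^2$ binary values. If $n\le N^2L$, no rule fails. After that, every further $N^2L$ values cost one more rule.

Let us explain the construction for $m=n$ and bounded $b$. Bit extraction divides the data into about $N^2L$ blocks, rounds them, and writes each block into the digits of one weight. The weight jumps when an entry of its block crosses a rounding threshold. We give different rules disjoint zones for their thresholds. For most rules, at most $N^2L$ entries then lie in the zone, which is about one per block. A block with a bounded number of such entries can be stored several times, with slightly different thresholds. At least one copy is always valid, and the others can be switched off while their weights change.

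With fixed blocks this fails, because many of these entries may lie in the same block. We therefore let the blocks move with the data, and make them short where such entries accumulate. The two endpoints of a block are just two more numbers to be rounded, so a bounded number of copies still suffices. The details are in section \ref{sec:proof-interp}.

All other parts of the approximating network are independent of the target function. They are constructed in section \ref{sec:proof-shift} and give the following result.

\begin{theorem}[Approximation in shift-invariant spaces]\label{thm:shift}
Let $\phi_0\in\NN(N_\varphi,L_\varphi)$, and assume the conditions of Theorem \ref{thm:interp} with $n=n_j$. There are rules $\theta_1,\theta_2,\dots$ on $[-1,1]^{\Lambda_j}$, for networks with width $\cO(N+N_\varphi)$ and depth $\cO(L+L_\varphi)$, with the following property. For $1\le q\le\infty$ and each $\Bc$ with $\|\Bc\|_{\ell^0}\le m$, the estimate
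\[
\|g_{j,\Bc}-\phi_{\theta_k(\Bc)}\|_q\le C\Bigl(2^{-b}(m2^{-jd})^{1/q}+\|\varphi-\phi_0\|_{L^\infty(\bR^d)}+N^{-L}\Bigr)
\]
fails for fewer than $m/(N^2L)$ indices $k$.
\end{theorem}

The number of rules cannot be reduced. To see this, we use the antipodal argument of \cite{dhm}, with the errors of the rules as additional coordinates.

\begin{lemma}\label{lem:borsuk}
Let $\cH$ be a family with $W$ parameters and let $n>K(W+1)$. Suppose that $F:\bS^{n-1}\to\cF$ is continuous and odd, and that $\|F(\Bx)\|_\cB\ge\rho$ for all $\Bx$. Then, for any $K$ rules, there is an $f\in\cF$ on which all of them have error at least $\rho$.
\end{lemma}

\begin{proof}
Send $\Bx$ to the vector $\bigl(\theta_k(f),\|f-\phi_{\theta_k(f)}\|_\cB\bigr)_{k\le K}\in\bR^{K(W+1)}$, where $f=F(\Bx)$. By the Borsuk--Ulam theorem, some pair $f,-f$ has the same image. For each $k$, the element $\phi_{\theta_k(f)}$ is then at the same distance from $f$ and from $-f$. This distance is at least $\|f\|_\cB$.
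\end{proof}

For splines we obtain a threshold that does not depend on the accuracy.

\begin{corollary}\label{cor:spline}
Let $\varphi=\cN_\kappa^d$. There are constants $\epsilon_0,C>0$ such that the following holds. Suppose that $0<\epsilon<\epsilon_0$, $N,L\ge C$ and
\[
L\log N\ge C\log(1/\epsilon),\qquad N^2L^2\log N\ge C2^{jd}\log(1/\epsilon).
\]
Then the least $K$ with $\cE_K(\cS_j(\varphi,1),\NN(N,L);L^\infty(\Omega))\le\epsilon$ satisfies $K\asymp\lceil2^{jd}/(N^2L)\rceil$.
\end{corollary}

\begin{proof}
B-splines are locally linearly independent, so $\|g_{j,\Bc}\|_\infty\ge\epsilon_0\|\Bc\|_{\ell^\infty}$ for some $\epsilon_0\in(0,1/2]$. Lemma \ref{lem:borsuk}, with $F(\Bx)=g_{j,\Bx/\|\Bx\|_{\ell^\infty}}$, gives $K(W+1)\ge n_j$.

The same inequality shows that $\Bc$ is a continuous function of $g_{j,\Bc}$. Apply Theorem \ref{thm:shift} with $m=n_j$ and $b=\lceil\log(C_1/\epsilon)\rceil$, and with $N'=\lfloor N/C_1\rfloor$ and $L'=\lfloor L/C_1\rfloor$ in place of $N$ and $L$. For a large constant $C_1$, the networks belong to $\NN(N,L)$ and the error bound is at most $\epsilon$. If $C$ is large enough, then \eqref{eq:size} holds, because $\log n_j\le3\log N+2\log L\le\frac12L'\log N'$. Hence $\lceil n_j/(N'^2L')\rceil$ rules suffice.
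\end{proof}

\section{Application to Sobolev spaces and Besov spaces}\label{sec:besov}

In this section, $\cF$ is the unit ball of $W^{\mu,p}(\Omega)$ or $B^\mu_{p,r}(\Omega)$, regarded as a subset of $L^q(\Omega)$. We assume that
\[
\mu>0,\qquad 1\le p,q,r\le\infty,\qquad \frac\mu d>\frac1p-\frac1q .
\]

\subsection{Approximation of Sobolev functions and Besov functions}

We prove more than the upper bound in \eqref{eq:intro}. There is an infinite list of rules from which any $K$ will do.

\begin{theorem}\label{thm:upper}
There is a constant $C$ such that, for all $N,L\ge C$ and $K\in\bN$, there are rules $\theta_1,\theta_2,\dots$ on $\cF$ for $\NN(N,L)$ with the following properties.
\begin{enumerate}
\item[(i)] For every $f\in\cF$ and all but at most $K-1$ indices $k$,
\[
\|f-\phi_{\theta_k(f)}\|_q\le C\bigl(N^2L\min\{K,L\log N\}\bigr)^{-\mu/d}.
\]
\item[(ii)] For all $k$ and all $f,f'\in\cF$,
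\[
\|\theta_k(f)\|_{\ell^\infty}\le(kNL)^C,\qquad
\|\theta_k(f)-\theta_k(f')\|_{\ell^\infty}\le(kNL)^C\|f-f'\|_1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We construct the rules and prove (i) here. Part (ii) is verified in section \ref{sec:proof-lip}. We may divide $N$ and $L$ by a constant and decrease $K$. It is therefore enough to construct networks with width $\cO(N)$ and depth $\cO(L)$ when $N\ge2$, $L\ge1$ and $K\le L\log N$. Put
\[
J=\lfloor\log(KN^2L)\rfloor,\qquad \alpha=\frac\mu d,\qquad \gamma=\alpha-\frac1p+\frac1q>0,\qquad \beta=\frac{\gamma}{2\alpha}.
\]
The error to be achieved is $\cO(2^{-\alpha J})$.

\emph{Step 1: splitting by level and size.} Let $\Bc^j=\Bc^j(f)$ be as in Lemma \ref{lem:decomp}, so that $\|\Bc^j\|_{\ell^p}\le C_02^{-j(\mu-d/p)}$ on $\cF$. For $0\le l\le jd$, define
\[
M_{j,l}=C_02^{-j(\mu-d/p)}2^{-l/p},\qquad
\Bc^{j,l}=[\Bc^j]_{M_{j,l}}-[\Bc^j]_{M_{j,l+1}},
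\]
with the convention $M_{j,jd+1}=0$. These vectors are continuous in $f$, and their sum over $l$ is $\Bc^j$. Clearly $\|\Bc^{j,l}\|_{\ell^\infty}\le M_{j,l}$. If $l<jd$, then at most $2^{l+1}$ entries of $\Bc^j$ exceed $M_{j,l+1}$ in modulus. Thus, for all $l$,
\[
\|\Bc^{j,l}\|_{\ell^0}\le m_{j,l}:=\min\{n_j,\kappa^d2^l\}\asymp2^l .
\]
Write $u=jd-l\ge0$. By \eqref{eq:synthesis},
\begin{equation}\label{eq:piece}
\|g_{j,\Bc^{j,l}}\|_q\le CM_{j,l}(m_{j,l}2^{-jd})^{1/q}\le C2^{-\alpha l-\gamma u}.
\end{equation}
Hence $f=\sum_{j,l}g_{j,\Bc^{j,l}}$ converges in $L^q(\Omega)$. We keep only the pairs with $l+\beta u\le J$. The others contribute at most
\[
C\sum_{u\ge0}\ \sum_{l>J-\beta u}2^{-\alpha l-\gamma u}\le C2^{-\alpha J}\sum_{u\ge0}2^{-\gamma u/2}=\cO(2^{-\alpha J}).
\]
For a kept pair, let $v=J-l\in[0,J]$. Then $u\le v/\beta$. In particular, at most $1+v/\beta$ kept pairs have a given $v$, and they satisfy $j=\cO(J)$ and $M_{j,l}\le C_02^{J/\beta}$.

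\emph{Step 2: the sizes of the sub-networks.} Let $A$ be a large integer constant, and set
\[
(N_v,L_v)=
\begin{cases}
\bigl(\lceil2^{-v/10}N\rceil,\ AL\bigr), & N\ge L,\\
\bigl(N,\ A\lceil2^{-v/10}L\rceil\bigr), & N<L.
\end{cases}
\]
Since $2^J\le\max\{N,L\}^5$, we have $2^{-v/10}\max\{N,L\}\ge\max\{N,L\}^{1/2}$. In both cases, it follows that $N_v\ge2$ and
\begin{equation}\label{eq:budget}
N_v^2L_v\ge A2^{-v/5}N^2L,\qquad
L_v\log N_v\ge\max\Bigl\{\frac A2\,2^{-v/10}K,\ \frac{AJ}{10}\Bigr\}.
\end{equation}
For each kept pair, we apply Theorem \ref{thm:shift} to $\Bc^{j,l}/M_{j,l}$, with the parameters $N_v$, $L_v$, $m_{j,l}$ and $b=\lceil(\alpha+1)v\rceil+1$. For $\phi_0$ we take an approximation of the B-spline with error $\cO(N_v^{-L_v})$. Observe that
\[
b+\log n_j=\cO(J),\qquad m_{j,l}\bigl(b+\log(n_j/m_{j,l})\bigr)=\cO\bigl((v+1)2^{J-v}\bigr).
\]
So \eqref{eq:budget} implies \eqref{eq:size} when $A$ is large.

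To define the $k$-th rule on $\cF$, we take the $k$-th rule for every kept pair, multiply its network by $M_{j,l}$, and add the results. We add in parallel if $N\ge L$ and in sequence otherwise. Since $\sum_v(1+v/\beta)2^{-v/10}<\infty$, the width is $\cO(N)$ and the depth is $\cO(L)$.

\emph{Step 3: the error.} Fix $f\in\cF$. The number of indices $k$ that fail for at least one kept pair is less than
\[
\sum_{v\ge0}\Bigl(1+\frac v\beta\Bigr)\frac{\kappa^d2^{J-v}}{A2^{-v/5}N^2L}\le\frac{CK}{A},
\]
where $C$ does not depend on $A$. This is at most $K$ when $A$ is large. We also require $A/10\ge1/\beta+\alpha+1$. For any index that does not fail, \eqref{eq:piece} and \eqref{eq:budget} bound the error for one kept pair by
\[
C2^{-b}2^{-\alpha l-\gamma u}+C2^{J/\beta}2^{-AJ/10}\le C2^{-\alpha J-v}.
\]
Summing over the kept pairs proves (i).
\end{proof}

\subsection{Optimality}

The lower bound uses no property of neural networks.

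\begin{theorem}\label{thm:lower}
Let $\cH$ be any family in $L^q(\Omega)$ with $W$ parameters. For any $K$ rules on $\cF$, there is an $f\in\cF$ on which all of them have error at least $c(KW)^{-\mu/d}$.
\end{theorem}

\begin{proof}
Let $n=K(W+1)+1$, and let $j$ be minimal with $2^{jd}\ge2n$. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$. Enumerate the functions $\psi(2^j\cdot-\Bn)$, $\Bn\in\{0,\dots,2^j-1\}^d$, as $\psi_1,\dots,\psi_{2^{jd}}$. They have disjoint supports. Any combination with coefficients in $[-1,1]$ has derivatives of order $i$ bounded by $C_i2^{ji}$. Hence its norm in $B^\mu_{\infty,1}(\Omega)$ is $\cO(2^{j\mu})$.

For $\Bx\in\bS^{n-1}$, the polynomial $P_\Bx(u)=\sum_{l=1}^nx_lu^{l-1}$ has fewer than $n$ zeros. So at least half of the numbers $|P_\Bx(1)|,\dots,|P_\Bx(2^{jd})|$ are positive. By compactness, there is a $\delta>0$ such that at least half of them exceed $\delta$, for every $\Bx$. For a small constant $c_1$, the map
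\[
F(\Bx)=c_12^{-j\mu}\sum_{i=1}^{2^{jd}}[P_\Bx(i)/\delta]_1\,\psi_i
\]
takes values in $\cF$. It is odd and continuous, and $\|F(\Bx)\|_q\ge\|F(\Bx)\|_1\ge\frac12c_12^{-j\mu}\|\psi\|_1$. Now apply Lemma \ref{lem:borsuk}.
\end{proof}

For unrestricted selection, Siegel \cite[Theorem 3]{siegel} proved the bound
\begin{equation}\label{eq:vc}
\cE(\cF,\NN(N,L);L^q(\Omega))\ge c\min\{N^2L^2\log(NL),\,N^3L^2\}^{-\mu/d},
\end{equation}
see also \cite[Corollary 4.7]{ylw}. Theorems \ref{thm:upper} and \ref{thm:lower}, together with \eqref{eq:vc}, give our main result.

\begin{theorem}\label{thm:main}
For all sufficiently large $N$ and $L$, and all $1\le K\le L\log N$,
\[
\cE_K(\cF,\NN(N,L);L^q(\Omega))\asymp(KN^2L)^{-\mu/d}.
\]
If $N$ or $\log L/\log N$ is bounded, then $\cE_K\asymp\cE\asymp(N^2L^2\log N)^{-\mu/d}$ for all larger $K$, with constants that also depend on that bound.
\end{theorem}

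For example, at a fixed sufficiently large width, the error has the order $(W\min\{K,W\})^{-\mu/d}$ for all $K$. For algorithms, the result reads as follows.

\begin{corollary}\label{cor:alg}
Let $N$ and $L$ be sufficiently large.
\begin{enumerate}
\item[(a)] If $2^t\le L\log N$, the optimal error of algorithms with $t$ comparisons has the order $(2^tN^2L)^{-\mu/d}$. For a fixed large constant $C$, the least number of comparisons that achieves the error $C(N^2L^2\log N)^{-\mu/d}$ is $\log(L\log N)+\cO(1)$.
\item[(b)] Let $K\le L\log N$ and $R\ge K$. There are $R$ rules such that, for every $f\in\cF$, a rule drawn uniformly from them has error at most $C(KN^2L)^{-\mu/d}$ with probability greater than $1-K/R$. Conversely, for any $R$ rules, there is an $f\in\cF$ on which the error is at least $c(KN^2L)^{-\mu/d}$ with probability at least $K/R$.
\end{enumerate}
\end{corollary}

\begin{proof}
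Part (a) follows from Theorem \ref{thm:main} and Proposition \ref{prop:equiv}. For (b), take the first $R$ rules of Theorem \ref{thm:upper}. For the converse, apply Theorem \ref{thm:lower} to any $K$ of the given rules.
\end{proof}

\section{Discussion}\label{sec:discussion}

Theorem \ref{thm:main} joins the two widths compared in \cite{ylw}. Each additional continuous piece is worth, up to a constant factor, one bit in every weight. The full rate is reached with $L\log N$ pieces. When $\log L=\cO(\log N)$, this is the order of the pseudo-dimension \cite{bhlm} divided by the number of parameters. Moreover, by Corollary \ref{cor:alg}(b), comparisons can be replaced by $\log(L\log N/\delta)+\cO(1)$ random bits that are drawn before $f$ is seen. The selection is then Lipschitz on all of $\cF$, and it is super-convergent for each $f$ with probability at least $1-\delta$.

It is remarked in \cite{ylw} that lower bounds based on pseudo-dimension disappear for activation functions like that of Maiorov and Pinkus \cite{maipin}, for which networks of a fixed size are dense. Theorem \ref{thm:lower} still applies to them. To reach the accuracy $\epsilon$ on $\cF$, such networks need a selection with at least $c\epsilon^{-d/\mu}$ pieces.

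We note three limits of the results. First, Theorem \ref{thm:upper}(ii) concerns the map from functions to parameters. The map from parameters to functions remains very sensitive, as in every bit extraction, so the method is not stable in the two-sided sense of \cite{cdpw}. Second, our weights are polynomially bounded, while those in \cite{nagler} are bounded by one. Third, if $K>L\log N$ and both $N$ and $\log L/\log N$ are unbounded, the logarithmic gap between Theorem \ref{thm:upper} and \eqref{eq:vc} remains. The same gap appears without any continuity requirement \cite{nagler}.

\section{Proof of Theorem \ref{thm:interp}}\label{sec:proof-interp}

We first construct a fixed network that decodes one block, and a network that finds the block of a given index. The moving blocks are defined in subsection \ref{sec:blocks}. Throughout, $h=\lfloor\log N\rfloor\ge1$.

\subsection{Bit extraction}

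We store a sparse vector by the gaps between its entries, as in \cite{siegel,yang}. The decoder has an extra input $\lambda$, which can switch it off whatever the other inputs are.

\begin{lemma}\label{lem:decoder}
Let $S\le D$ and $b$ be positive integers, and let
\[
\cZ=\{\Bz\in\bZ^D:\ \|\Bz\|_{\ell^0}\le S,\ \|\Bz\|_{\ell^\infty}\le2^b\}.
\]
There are a map $w:\cZ\to[0,1]$ and a network $\Psi:\bR^3\to\bR$, with width $\cO(N)$ and depth $\cO(1+S(b+\log(D/S))/\log N)$, such that
\begin{align*}
\Psi(w(\Bz),i,\lambda)&=\lambda z_i &&\text{for }\Bz\in\cZ,\ i\in\{1,\dots,D\},\ \lambda\in[0,1],\\
\Psi(x,y,0)&=0 &&\text{for all }x,y\in\bR .
\end{align*}
\end{lemma}

\begin{proof}
Let $G=\lceil D/S\rceil$. List, in increasing order, the support of $\Bz$ together with all multiples of $G$ in $\{1,\dots,D\}$. There are at most $2S$ positions in the list. Each exceeds the previous one by at most $G$, where we start from $0$.

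For each listed position $i$, write a record. It contains first the gap to the previous position, in $\lceil\log(G+1)\rceil$ bits, and then $\sigma(z_i)$ and $\sigma(-z_i)$, in $b+1$ bits each. Append zero records until there are $2S$. This gives bits $x_1,\dots,x_T$ with $T=\cO(S(b+\log(D/S)))$.

Let $g_t$ be the place value of the $t$-th bit if it belongs to a gap, and $0$ otherwise. Let $v_t$ be its place value, with the sign $\pm$, if it belongs to $\sigma(\pm z_i)$, and $0$ otherwise. These numbers do not depend on $\Bz$. We claim that
\begin{equation}\label{eq:decode}
\lambda z_i=\sum_{t=1}^Tv_t\,\sigma\Bigl(\lambda-|1-x_t|-\Bigl|i-\sum_{t'\le t}g_{t'}x_{t'}\Bigr|\Bigr).
\end{equation}
Indeed, if $v_t\ne0$, the inner sum is the position of the current record. The factor $\sigma(\cdots)$ equals $\lambda$ if this position is $i$ and $x_t=1$, and it is $0$ otherwise.

Cut the bit string into groups of $h$ bits, padding the last one with zeros. Read the groups as integers $e_1,e_2,\dots\in[0,2^h)$, and put $w(\Bz)=\sum_le_l2^{-(h+1)l}$. Then $2^{h+1}w(\Bz)=e_1+w'$, where $w'\in[0,1/2]$ encodes the remaining groups in the same way. Each bit of $e_1$ is thus a piecewise linear function of $2^{h+1}w(\Bz)$, constant on the intervals $[e,e+1/2]$ for $0\le e<2^h$. One hidden layer with $\cO(2^h)$ neurons computes all these bits, and hence also $w'$.

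Two more layers with $\cO(h)$ neurons compute the corresponding terms of \eqref{eq:decode}. We repeat this $\lceil T/h\rceil$ times, carrying $w'$, $i$, $\lambda$ and the two running sums. If $\lambda=0$, every term of \eqref{eq:decode} vanishes, whatever real numbers are computed in place of the bits.
\end{proof}

\subsection{Interpolation}

Linear splines with $N^2L$ free knots can be represented with width $\cO(N)$ and depth $\cO(L)$ \cite{ddfhp}. We need parameters that are continuous in both the knots and the values. We therefore give the proof, using the decomposition by slope jumps from \cite{nagler}.

\begin{lemma}\label{lem:knots}
Let $M\le N^2L$. For knots $t_1<\dots<t_M$ and values $y_1,\dots,y_M$, consider the piecewise linear interpolant that is constant on both sides of $[t_1,t_M]$. It is represented on $\bR$ by a network with width $\cO(N)$ and depth $\cO(L)$ whose parameters are continuous functions of the knots and values.
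\end{lemma}

\begin{proof}
The interpolant is $y_1+\sum_ia_i\sigma(u-t_i)$, where the slope jumps $a_i$ are continuous in the data. We can add knots with $a_i=0$ on the right, at unit distances, and we can sum in sequence. So it suffices to represent a sum $g(u)=\sum_ia_i\sigma(u-t_i)$ with $N^2$ terms by two hidden layers.

Divide the knots into $N$ consecutive groups $t_{e,1}<\dots<t_{e,N}$, with jumps $a_{e,l}$. Let $\delta$ be one fifth of the smallest distance between knots. The $4N$ auxiliary points
\[
t_{e,1}-2\delta,\quad t_{e,1}-\delta,\quad t_{e,N}+\delta,\quad t_{e,N}+2\delta\qquad(1\le e\le N)
\]
are at least $\delta$ apart. The first hidden layer consists of $\sigma(u-z)$ for the auxiliary points $z$. Its span $V$ is the space of continuous piecewise linear functions that have these breakpoints and vanish to the left of all of them.

For $1\le l\le N$, let $g_l^\pm\in V$ equal $\sigma(\pm a_{e,l})(u-t_{e,l})$ on each interval $[t_{e,1}-\delta,t_{e,N}+\delta]$, and let it vanish outside the $\delta$-neighborhoods of these intervals. It can change sign inside such a neighborhood only at $t_{e,l}$. Apart from the auxiliary points, $\sigma(g_l^\pm)$ therefore has breakpoints only at the $t_{e,l}$, where its slope jumps by $\sigma(\pm a_{e,l})$. Consequently
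\[
g_0:=g-\sum_{l=1}^N\bigl(\sigma(g_l^+)-\sigma(g_l^-)\bigr)\in V .
\]
The second hidden layer consists of $\sigma(g_l^\pm)$ and $\sigma(\pm g_0)$. Its weights are the slope jumps of $g_l^\pm$ and $\pm g_0$. The slopes on bounded intervals are difference quotients of the values at the auxiliary points, and the last slope of $g_0$ is $\sum_ia_i$. All of these are continuous in the data.
\end{proof}

\subsection{Moving blocks}\label{sec:blocks}

We now prove Theorem \ref{thm:interp}. Let $a=\min\{m,N^2L\}$. For $\Bc\in[-1,1]^n$, put $y_i=2^bc_i$ if $1\le i\le n$, and $y_i=0$ for all other integers $i$. In Steps 1--4, we fix $k$ and define $\theta_k$ on the whole cube $[-1,1]^n$.

\emph{Step 1: eight ways of rounding.} The intervals
\[
I_k=\Bigl(\frac14+\frac1{2(k+1)},\ \frac14+\frac1{2k}\Bigr),\qquad k\in\bN,
\]
are disjoint subsets of $(1/4,3/4)$. Let $\tau_1,\dots,\tau_8$ divide $I_k$ into nine equal parts, and call their length $5\eta$. For $1\le\ell\le8$, define
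\begin{gather*}
R_\ell(u)=\lceil u-\tau_\ell\rceil,\qquad \Delta_\ell(u)=\dist(u,\tau_\ell+\bZ),\\
\zeta_k(u)=\min\bigl\{1,\ \eta^{-1}\dist(u,\bR\setminus(I_k+\bZ))\bigr\}.
\end{gather*}
The function $R_\ell$ is nondecreasing and jumps only at $\tau_\ell+\bZ$. It satisfies $\lfloor u\rfloor\le R_\ell(u)\le\lceil u\rceil$ and vanishes on $[-1/4,1/4]$. Moreover,
\begin{equation}\label{eq:one}
\Delta_\ell(u)\le2\eta\ \text{ holds for at most one $\ell$, and only if }\zeta_k(u)=1 .
\end{equation}

\emph{Step 2: the blocks.} Give the integer $i$ the mass
\[
\nu_i=\frac an+\frac am\min\{1,4|y_i|\}+\zeta_k(y_i)\in[a/n,\,3].
\]
Let $F:\bR\to\bR$ be the continuous function with $F(0)=0$ and slope $\nu_i$ on $[i-1,i]$. Define the knots $t_s=F^{-1}(s)$ for $-1\le s\le3a+1$. They satisfy $t_{s+1}-t_s\ge1/3$ and $|t_s|\le4n$. They are continuous in $\Bc$, since for a second input $\Bc'$ we have
\begin{equation}\label{eq:knotlip}
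|t_s-t_s'|\le\frac na\sum_{i=1}^n|\nu_i-\nu_i'| .
\end{equation}

For $0\le s\le3a$, let $J_s=\{\lfloor t_{s-1}\rfloor,\dots,\lceil t_{s+1}\rceil\}$. All but at most three indices $i\in J_s$ satisfy $[i-1,i]\subseteq[t_{s-1},t_{s+1}]$. The indices that do so have total mass at most $2$. The three terms of $\nu_i$ therefore give
\begin{equation}\label{eq:count}
\begin{gathered}
|J_s|\le D:=\lfloor5n/a\rfloor,\qquad
|\{i\in J_s:|y_i|>1/4\}|\le S:=\lfloor5m/a\rfloor,\\
|\{i\in J_s:\zeta_k(y_i)=1\}|\le5 .
\end{gathered}
\end{equation}
Take $w$ and $\Psi$ from Lemma \ref{lem:decoder} for these $S$, $D$ and $b$. We have $D/S\le2n/m$, and hence
\[
S\bigl(b+\log(D/S)\bigr)\le10\,\frac ma\bigl(b+\log(n/m)\bigr)\le10L\log N .
\]
The last step uses the first condition in \eqref{eq:size} if $a=m$, and the second if $a=N^2L$. So $\Psi$ has depth $\cO(L)$.

\emph{Step 3: continuous encoding of a block.} The $\ell$-th copy of block $s$ has the index set and offset
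\[
J_{s,\ell}=\{R_\ell(t_{s-1}),\dots,R_\ell(t_{s+1})\}\subseteq J_s,\qquad o_{s,\ell}=R_\ell(t_{s-1})-1 .
\]
The set $J_{s,\ell}$ contains every integer in $[t_{s-1},t_{s+1}]$, and $|o_{s,\ell}|\le6n$. Let $\Bz^{s,\ell}\in\bZ^D$ have the entry $R_\ell(y_i)$ at the position $i-o_{s,\ell}$ for $i\in J_{s,\ell}$, and zeros elsewhere. By \eqref{eq:count}, it belongs to $\cZ$. The margin of this copy is
\[
\Delta_{s,\ell}=\min\Bigl\{\Delta_\ell(t_{s-1}),\ \Delta_\ell(t_{s+1}),\ \min_{i\in J_{s,\ell}}\Delta_\ell(y_i)\Bigr\}.
\]
By \eqref{eq:one} and \eqref{eq:count}, only the two endpoints and at most five of the $y_i$ can make one of these margins at most $2\eta$. Each does so for at most one $\ell$. Hence $\Delta_{s,\ell}>2\eta$ for at least one of the eight values of $\ell$. We can thus define
\begin{gather*}
\lambda_{s,\ell}=\frac{\sigma(\Delta_{s,\ell}-\eta)}{\sum_{\ell'=1}^8\sigma(\Delta_{s,\ell'}-\eta)},\\
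\tilde w_{s,\ell}=\min\{1,\Delta_{s,\ell}/\eta\}\,w(\Bz^{s,\ell}),\qquad
\tilde o_{s,\ell}=\min\{1,\Delta_{s,\ell}/\eta\}\,o_{s,\ell},
\end{gather*}
where the denominator is at least $\eta$. If $\lambda_{s,\ell}>0$, then $\tilde w_{s,\ell}=w(\Bz^{s,\ell})$ and $\tilde o_{s,\ell}=o_{s,\ell}$.

We claim that these three quantities are continuous in $\Bc$. Take two inputs, and let $\epsilon$ be the largest of the differences $|t_{s\pm1}-t'_{s\pm1}|$ and $|y_i-y_i'|$. Suppose first that they have the same $J_{s,\ell}$ and the same $\Bz^{s,\ell}$. Then the offsets agree and the margins differ by at most $\epsilon$. Otherwise, $R_\ell$ takes different values at two corresponding numbers that enter the two minima. These are endpoints if the index sets differ, and values $y_i,y_i'$ with $i\in J_{s,\ell}$ if they agree. A point of $\tau_\ell+\bZ$ lies between the two numbers, so both margins are at most $\epsilon$. In either case,
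\begin{equation}\label{eq:marginlip}
|\Delta_{s,\ell}-\Delta'_{s,\ell}|\le\epsilon,\qquad
|\tilde w_{s,\ell}-\tilde w'_{s,\ell}|\le\epsilon/\eta,\qquad
|\tilde o_{s,\ell}-\tilde o'_{s,\ell}|\le12n\epsilon/\eta .
\end{equation}
This proves the claim.

\emph{Step 4: the network.} Let $H_s$ be the hat function with support $[t_{s-1},t_{s+1}]$ and $H_s(t_s)=1$. For $e\in\{0,1,2\}$ and $1\le\ell\le8$, we define three linear splines with the knots $t_{-1},\dots,t_{3a+1}$. In these definitions, $s$ runs over $0\le s\le3a$ with $s\equiv e\pmod 3$. The first spline is
\[
\lambda^{e,\ell}=\sum_s\lambda_{s,\ell}H_s .
\]
The second, $w^{e,\ell}$, has the value $\tilde w_{s,\ell}$ at $t_{s-1}$, $t_s$ and $t_{s+1}$, and is zero at the remaining knots. This is consistent, because these triples of knots are disjoint. The third, $o^{e,\ell}$, is defined in the same way from $\tilde o_{s,\ell}$. Now set
\[
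\phi(u)=2^{-b}\sum_{e=0}^2\sum_{\ell=1}^8\Psi\bigl(w^{e,\ell}(u),\ u-o^{e,\ell}(u),\ \lambda^{e,\ell}(u)\bigr).
\]
There are $3a+3\le6N^2L$ knots. By Lemma \ref{lem:knots} and Steps 2 and 3, $\phi$ is a network with width $\cO(N)$ and depth $\cO(L)$, and its parameters are continuous in $\Bc$. They form the rule $\theta_k$.

Let $i$ be an integer. If $\lambda^{e,\ell}(i)>0$, then $i\in(t_{s-1},t_{s+1})$ and $\lambda_{s,\ell}>0$ for some $s\equiv e\pmod 3$. In that case $i\in J_{s,\ell}$, $w^{e,\ell}(i)=w(\Bz^{s,\ell})$ and $o^{e,\ell}(i)=o_{s,\ell}$. So the corresponding value of $\Psi$ is $\lambda^{e,\ell}(i)R_\ell(y_i)$. This is also true if $\lambda^{e,\ell}(i)=0$, since the decoder is then switched off. Therefore
\begin{equation}\label{eq:convex}
\phi(i)=2^{-b}\sum_{e,\ell}\lambda^{e,\ell}(i)\,R_\ell(y_i).
\end{equation}
The coefficients $\lambda^{e,\ell}(i)$ are nonnegative. Their sum is $\sum_{s=0}^{3a}H_s(i)$, which equals $1$ for $0\le i\le t_{3a}$.

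\emph{Step 5: counting the failures.} Suppose that $\|\Bc\|_{\ell^0}\le m$. Call $k$ good if $\sum_i\zeta_k(y_i)\le a$. For a good $k$ we have $F(n)\le3a$, that is, $n\le t_{3a}$. For $1\le i\le n$, \eqref{eq:convex} then shows that $2^b\phi(i)$ lies between $\lfloor y_i\rfloor$ and $\lceil y_i\rceil$. This implies \eqref{eq:fit}.

The sets $I_k+\bZ$ are disjoint and do not contain $0$. Hence
\[
\sum_{k\ge1}\sum_i\zeta_k(y_i)\le m .
\]
If $a=m$, every $k$ is good. If $a=N^2L$, fewer than $m/(N^2L)$ indices are not good. \qed

\section{Proof of Theorem \ref{thm:shift}}\label{sec:proof-shift}

The following networks are standard \cite{yar17a,lu,ylw}. We recall their construction because section \ref{sec:proof-lip} needs bounds for their weights.

\begin{lemma}\label{lem:standard}
Let $N\ge2$ and $t\in\bN$. Each of the following can be computed with width $\cO(N)$ and depth $\cO(1+t/\log N)$:
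\begin{enumerate}
\item[(a)] $\lfloor u\rfloor$, for all $u\in[0,2^t)$ with fractional part at most $1/2$;
\item[(b)] $\dist(u,\bZ)$, for all $u\in[0,2^t]$;
\item[(c)] the product $uv$ on $[-1,1]^2$, with error at most $2^{-t}$;
\item[(d)] the B-spline $\cN_\kappa^d$ on $\bR^d$, with error $\cO(2^{-t})$.
\end{enumerate}
The weights are bounded by a polynomial in $N2^t$ in (a) and (b), and by a polynomial in $N$ in (c) and (d).
\end{lemma}

\begin{proof}
Let $h=\lfloor\log N\rfloor$. For (a), put $t'=\max\{t-h,0\}$. The admissible $u$ satisfy
\[
\lfloor2^{-t'}u\rfloor=\sum_{l=1}^{2^h-1}\Bigl(\sigma\bigl(2(u-l2^{t'})+1\bigr)-\sigma\bigl(2(u-l2^{t'})\bigr)\Bigr).
\]
Subtract $2^{t'}$ times this number from $u$, and repeat with $t'$ in place of $t$. After $\lceil t/h\rceil$ steps, the fractional part of $u$ remains.

Let $T_i(u)=2\dist(2^{i-1}u,\bZ)$ on $[0,1]$, so that $T_{i+i'}=T_i\circ T_{i'}$. The functions $T_1,\dots,T_h$ are combinations of the neurons $\sigma(u-l2^{-h})$, $0\le l<2^h$, with coefficients $\cO(N)$. Iterating this layer gives (b). It also gives Yarotsky's approximation $u-\sum_{i\le t}4^{-i}T_i(u)$ of $u^2$ on $[0,1]$, whose error is at most $4^{-t-1}$. Then (c) follows from $uv=|\frac{u+v}2|^2-|\frac{u-v}2|^2$.

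Finally, $\cN_\kappa^d$ is a fixed polynomial in the quantities $\sigma(\min\{x_i,\kappa\}-l)/\kappa\in[0,1]$, where $0\le l\le\kappa$. A bounded number of products, each truncated to $[-1,1]$, gives (d).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shift}]
We sort the shifts into classes with well separated supports. Let $P=2\kappa+4$ and $\Br\in\{0,\dots,P-1\}^d$. The cubes $Q_\Bn=\Bn+[-1,\kappa+1]^d$, $\Bn\in\Br+P\bZ^d$, are disjoint and have side $P/2$. If $2^j\Bx\in Q_\Bn$, then
\[
\Bn=\Br+P\lfloor(2^j\Bx-\Br+\Bone)/P\rfloor ,
\]
and the fractional parts that occur here are at most $1/2$. Apply Lemma \ref{lem:standard}(a) with $t=j+2$, after an integer shift of the argument. We obtain a network $\Bn_\Br(\Bx)$ that equals $\Bn$ whenever $\Bx\in\Omega$ and $2^j\Bx\in Q_\Bn$. In the same way, Lemma \ref{lem:standard}(b) gives a network that computes
\[
\chi_\Br(\Bx)=\sigma\Bigl(1-\sum_{i=1}^d\sigma\bigl(\dist(2^jx_i-r_i-\kappa/2,\,P\bZ)-\kappa/2\bigr)\Bigr)
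\]
on $\Omega$. This function takes values in $[0,1]$. It equals $1$ if $2^j\Bx$ lies in a cube $\Bn+[0,\kappa]^d$ of the class, and it vanishes if $2^j\Bx$ lies in no $Q_\Bn$. Hence, on $\Omega$,
\[
\Phi_\Br(\Bx):=\sum_{\Bn\in\Br+P\bZ^d}\varphi(2^j\Bx-\Bn)=\bigl[\varphi(2^j\Bx-\Bn_\Br(\Bx))\bigr]_{\chi_\Br(\Bx)} .
\]
Replacing $\varphi$ by $\phi_0$ on the right gives a network $\tilde\Phi_\Br$. It takes values in $[-1,1]$ and differs from $\Phi_\Br$ by at most $\|\varphi-\phi_0\|_{L^\infty(\bR^d)}$.

Let $\iota:\bR^d\to\bR$ be the affine map that numbers $\Lambda_j$ lexicographically by $1,\dots,n_j$. Apply the $k$-th rule of Theorem \ref{thm:interp} to $\Bc$ in this numbering, and truncate the output to $[-1,1]$. Call the resulting network $\psi$, and put $\tilde c_\Bn=\psi(\iota(\Bn))$. If $\Bx\in\Omega$ and $\Phi_\Br(\Bx)\ne0$, then $\Bn_\Br(\Bx)$ belongs to $\Lambda_j$ and is the index of the only nonzero term of $\Phi_\Br(\Bx)$. Therefore
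\[
g_{j,\tilde\Bc}(\Bx)=\sum_\Br\psi\bigl(\iota(\Bn_\Br(\Bx))\bigr)\,\Phi_\Br(\Bx),\qquad\Bx\in\Omega .
\]
In this formula, replace $\Phi_\Br$ by $\tilde\Phi_\Br$, and compute each product by Lemma \ref{lem:standard}(c) with $t=\lceil L\log N\rceil$. Since $j\le\log n_j\le L\log N$, the resulting network has the required size. Only $\psi$ depends on $\Bc$, so its parameters form a rule. It differs from $g_{j,\tilde\Bc}$ on $\Omega$ by at most $P^d(\|\varphi-\phi_0\|_{L^\infty(\bR^d)}+N^{-L})$.

Whenever \eqref{eq:fit} holds, we have $\|\tilde\Bc-\Bc\|_{\ell^q}\le2^{-b}m^{1/q}$. The theorem now follows from \eqref{eq:synthesis}.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}(ii)}\label{sec:proof-lip}

Fix $k$. Call a real function on $\cF$ \emph{tame} if its modulus and its Lipschitz constant for the $L^1$ norm are at most $(kNL)^{\cO(1)}$. Tameness is preserved by sums, maxima and minima of polynomially many terms, and by products of boundedly many factors. It is also preserved by taking the reciprocal of a function bounded below by $(kNL)^{-\cO(1)}$. We show that all parameters of the $k$-th rule are tame.

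In the proof of Theorem \ref{thm:upper}(i), we have $J=\cO(\log(NL))$, and every kept pair has $j,b=\cO(J)$. So $n_j$, $2^b$ and $M_{j,l}^{\pm1}$ are at most $(NL)^{\cO(1)}$. By Lemma \ref{lem:decomp}, the numbers $y_i$ of subsection \ref{sec:blocks} are tame.

Since $\eta=1/(90k(k+1))$, the masses $\nu_i$ are tame. By \eqref{eq:knotlip}, so are the knots $t_s$. By \eqref{eq:marginlip}, so are $\Delta_{s,\ell}$, $\tilde w_{s,\ell}$ and $\tilde o_{s,\ell}$. The same holds for $\lambda_{s,\ell}$, because its denominator is at least $\eta$. The knots are at least $1/3$ apart, so all denominators in the proof of Lemma \ref{lem:knots} are at least $1/15$. Hence the parameters produced by that lemma are tame.

The remaining sub-networks do not depend on $f$, and it suffices to bound their weights. Those of the decoder $\Psi$ are polynomial in $N$, $D$ and $2^b$. Lemma \ref{lem:standard}(a) and (b) are used only with $t=j+2$. The weights in (c) and (d) are polynomial in $N$, and the coefficients of $\iota$ are $\cO(n_j)$.

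Finally, when sub-networks are joined, only adjacent affine maps are multiplied. Each parameter of the whole network is thus a sum of polynomially many products, each with a bounded number of tame factors. \qed

\end{document}
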